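# Frozen Optima and the Limits of Unlearning with Gradient Ascent on Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Machine unlearning asks for a model that resembles one retrained without the deleted data. Melamed, Yehudai and Vardi (2025) showed that, on nearly orthogonal data, one gradient ascent step brings a linear predictor close to the exact retrained solution. For two-layer ReLU networks, they showed that it comes close to an $\epsilon$-approximate KKT point of the retained margin problem. We determine how small this $\epsilon$ can be. For any fixed width and $m$ Gaussian examples in dimension $d\gg m^3$, there is an all-or-nothing transition at $\epsilon=\Theta\big(\sqrt{m\log\log m/(d\log m)}\big)$. Above it, one step attains cosine similarity $1-O(m/d)$. Below it, the similarity can be bounded away from $1$ for every choice of steps. The cause is an exponentially large family of *frozen* local optima: after almost any single example is deleted, no KKT point remains within a constant angle of them. We also show that one mislabeled example in a Gaussian mixture causes a constant gap under random initialization.

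## 1 Introduction

Most unlearning methods make a small correction to a trained model. They rely on the premise that one example out of many has little influence, so that some model of the retained data lies near the model at hand. For strongly convex objectives this follows from stability. For neural networks it has to be examined.

Melamed, Yehudai and Vardi (2025), henceforth MYV, give a setting in which to do so. Training converges to a Karush–Kuhn–Tucker (KKT) point of a margin maximization problem. They therefore call unlearning *$(\epsilon,\delta,\tau)$-successful* if its output has cosine similarity at least $1-\tau$ with an $(\epsilon,\delta)$-approximate KKT point for the retained data. For linear predictors they obtain a small $\tau$ with $\epsilon=\delta=0$. For ReLU networks they need $\epsilon>0$.

This difference matters, because only exact KKT points are limits of retraining. One might expect to remove $\epsilon$ at a small cost in $\tau$. We show that this is impossible even on Gaussian data, the first example given by MYV, and however large the dimension is.

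Our main contributions are:

- **A lower bound on Gaussian data.** There are exponentially many local optima, each attracting gradient flow, for which deleting any one of 99% of the examples leaves no KKT point within a constant angle. The gap is also present in the network's outputs.
- **The optimal stationarity error.** On this data, the theorem of MYV gives $\epsilon=O(\sqrt{m\log m/d})$. We show that this can be improved by a factor of order $\log m/\sqrt{\log\log m}$, and that any further improvement forces $\tau=\Omega(1)$.
- **A lower bound under random initialization.** We add one mislabeled example to the Gaussian mixture of MYV and train from a Gaussian initialization. After ascent on this example, the similarity to every retrained network is at most $0.98$. For the worst local optimum of width $n$ it is at most $3/\sqrt n$, which is the optimal order.

### Related Work

MYV's Theorem 4.1 is the result we build on. Their lower bounds concern the algorithm that does nothing, and are of order $1/m$. Other failures of ascent arise from dependence between the forgotten and retained data (Mavrothalassitis et al., 2025) or from the order of training stages (Yu et al., 2025). Radić et al. (2026) rule out forget-only unlearning using different datasets that produce the same model. Dolgova et al. (2026) construct a distribution on which deleting a small subpopulation changes the features learned by a quadratic network. In our main theorem the examples are i.i.d., only one is deleted, and the bound holds against all KKT points at once. On the same data, ascent succeeds for linear predictors.

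**Implicit bias and margin maximization.** We use the convergence results of Lyu and Li (2020) and Ji and Telgarsky (2020). On nearly orthogonal data, Frei et al. (2023) characterize the KKT points of leaky ReLU networks. Kou et al. (2023) show that ReLU activations can retain a dependence on the initialization. Our analysis of gradient flow uses the persistence of activations and the balance of losses found in this line of work. Fixing activations to obtain a convex problem is a standard device (e.g., Pilanci and Ergen, 2020).

**Freezing.** Typical solutions of binary perceptrons are isolated at linear distance (Perkins and Xu, 2021; Abbe et al., 2021; Gong and Li, 2026). We borrow their central comparison: a change of $k$ coordinates violates about $\sqrt{km}$ constraints, which outweighs its entropy $k\log(m/k)$. We also add constraints one at a time, following Talagrand (2011) and Nakajima and Sun (2023). Those theorems do not apply here, since each of our examples is both a variable and a constraint. The optimal $\epsilon$ also requires far more nearly tight constraints than a typical perceptron solution has.

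## 2 Settings

**Notations.** We write $\sigma(z)=\max(z,0)$, and $\mathbf 1_A$ for the indicator vector of $A$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\operatorname{cossim}(a,b)=\langle a,b\rangle/(\|a\|\|b\|)$. For a dataset $S=\{(x_i,y_i)\}_{i=1}^m$, let $P_\pm=\{i:y_i=\pm1\}$, and let $S_{-l}$ be $S$ without example $l$. "W.h.p." means with probability tending to $1$.

### 2.1 Architecture and training

The network is $N(\theta,x)=\sum_{j=1}^n u_j\sigma(w_j^\top x)$. The output weights $u_j=s_j/\sqrt n$, with $s_j=\pm1$, are fixed. The weights $\theta=(w_1,\dots,w_n)$ follow gradient flow on the average exponential or logistic loss $\ell$. Write $q_i=y_iN(\theta,x_i)$. The margin problem is

$$\min_\theta \tfrac12\|\theta\|^2\quad\text{s.t.}\quad q_i\ge1\ \text{ for all } i. \tag{1}$$

**Definition 2.1.** A feasible $\theta$ is an *$(\epsilon,\delta)$-approximate KKT point* if there are $\lambda_i\ge0$ with

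$$\Big\|\theta-\sum_i\lambda_iy_i\nabla_\theta N(\theta,x_i)\Big\|\le\epsilon,\qquad \lambda_i(q_i-1)\le\delta\ \text{ for all } i.$$

Here $\nabla_{w_j}N(\theta,x_i)=u_j\sigma'_{ij}x_i$, where $\sigma'_{ij}$ is the derivative of $\sigma$ at $w_j^\top x_i$. Any value in $[0,1]$ is allowed at zero. A *KKT point* has $\epsilon=\delta=0$.

**Theorem 2.1** (Lyu and Li, 2020; Ji and Telgarsky, 2020)**.** *Suppose that $\sum_i\ell(q_i)<\ell(0)$ at some time. From then on, $\tilde\gamma(\theta)=\ell^{-1}\big(\sum_i\ell(q_i)\big)/\|\theta\|$ is nondecreasing, and the flow converges in direction to a KKT point of (1).*

We call a KKT point an *attracting local optimum* if it is a strict local minimizer of (1) and gradient flow converges in direction to it from a nonempty open set of initializations.

### 2.2 An objective for unlearning

**Definition 2.2** (MYV)**.** An algorithm $\mathcal A$ is *$(\epsilon,\delta,\tau)$-successful* for $\theta$ and $S$ if, for each $l$, some $(\epsilon,\delta)$-approximate KKT point $\tilde\theta$ for $S_{-l}$ satisfies $\operatorname{cossim}(\mathcal A(\theta,S,l),\tilde\theta)\ge1-\tau$.

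### 2.3 Unlearning with gradient ascent

With the step size chosen by MYV, one ascent step returns

$$\mathcal A_{\rm GA}(\theta,S,l)=\theta-\lambda_ly_l\nabla_\theta N(\theta,x_l).$$

Our lower bounds hold for every element of

$$\mathcal L_l(\theta)=\{\hat\theta:\ \hat w_j-w_j\in\mathbb R x_l\ \text{ for all } j\}.$$

This set contains the result of any number of gradient steps on $x_l$, with any loss and any step sizes. It also contains $\theta$. Hence any other algorithm that overcomes our bounds must rotate the weights by a constant angle.

### 2.4 Activation patterns

Let $X$ have rows $x_i^\top$, and put $E=XX^\top-I$. A *pattern* assigns to each example $i$ a nonempty set $J_i\subseteq\{j:s_j=y_i\}$. We identify it with the $m\times n$ matrix

$$a_{ij}=\mathbb 1[j\in J_i]/|J_i|.$$

A pair $(i,j)$ is *on* if $j\in J_i$, *off* if $s_j=y_i$ and $j\notin J_i$, and *opposite* if $s_j\ne y_i$. The *defect* of a pattern is

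$$\operatorname{def}(a)=\Big(\sum_{(i,j)\text{ off}}\sigma\big((Ea)_{ij}\big)^2\Big)^{1/2}.$$

The pattern of a feasible $\theta$ is given by $J_i=\{j:s_j=y_i,\ w_j^\top x_i>0\}$. We write patterns for $S_{-l}$ with a zero row $l$, which is excluded from the defect. We let $a^{-l}$ be $a$ with row $l$ set to zero.

## 3 Gaussian Data

Fix a width $n$, with at least two output weights of each sign, and fix $\eta\in(0,1)$. Let the $x_i\sim\mathcal N(0,\frac1dI_d)$ be independent. The labels are fixed in advance, with $|P_\pm|\ge m/3$. We let $m\to\infty$ with $d/m^3\to\infty$, and put

$$\epsilon_{\rm most}=\sqrt{\frac{m}{d\log m}},\qquad \epsilon_{\rm all}=\sqrt{\frac{m\log\log m}{d\log m}}.$$

The next theorem shows that, up to constants, these are the thresholds for unlearning most examples and all examples.

**Theorem 3.1.** *There are $c,C>0$, depending only on $n$ and $\eta$, such that the following hold w.h.p., with $\delta_0=c/\sqrt{m\log m}$.*

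1. ***Below the threshold.*** *There are at least $e^{cm}$ attracting local optima $\theta$ for $S$ with the following property. For at least $(1-\eta)m$ indices $l$,*
$$\operatorname{cossim}(\hat\theta,\tilde\theta)\le1-c$$
*for every $\hat\theta\in\mathcal L_l(\theta)$ and every $(c\,\epsilon_{\rm most},\delta_0)$-approximate KKT point $\tilde\theta$ for $S_{-l}$. For at least one $l$, this holds with $\epsilon_{\rm all}$ in place of $\epsilon_{\rm most}$.*

2. ***Above the threshold.*** *For every KKT point $\theta$ for $S$, the algorithm $\mathcal A_{\rm GA}$ is $(C\epsilon_{\rm all},0,Cm/d)$-successful. For at least $(1-\eta)m$ indices $l$, the same guarantee holds with $\epsilon_{\rm most}$ in place of $\epsilon_{\rm all}$.*

For comparison, inner products between these examples are $O(\sqrt{\log m/d})$. From an exact KKT point, MYV's Theorem 4.1 then gives $\epsilon=O(\sqrt{m\log m/d})$ and $\delta,\tau=O(\sqrt{\log m/d})$. Item 1 permits a much larger $\delta$ than this. It also includes $\epsilon=\delta=0$, so their recovery of the retrained linear predictor has no ReLU analogue.

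The gap cannot be attributed to a redundancy in the parametrization.

**Corollary 3.2.** *Let $\theta,l,\tilde\theta$ be as in item 1, and let $\hat\theta=\mathcal A_{\rm GA}(\theta,S,l)$. For a fresh Gaussian input $x$ and a constant $c'=c'(n,\eta)>0$,*

$$\min_{\psi\in\mathbb R}\ \mathbb E_x\big[(N(\hat\theta,x)-\psi N(\tilde\theta,x))^2\big]\ \ge\ c'\,\mathbb E_x\big[N(\hat\theta,x)^2\big].$$

### 3.1 Proof sketch

On nearly orthogonal data, a KKT point is essentially determined by its pattern. Moreover, the smallest stationarity error achievable with a pattern is essentially its defect. The matrix $G=\sqrt d\,E$ behaves like a symmetric Gaussian matrix. Suppose that one positive neuron is active on $A\subset P_+$ and the others on all of $P_+$. The KKT conditions then amount to

$$(G\mathbf 1_A)_i\le0\qquad\text{for } i\in P_+\setminus A.$$

We find sets $A$ for which many of these inequalities are nearly tight. For each $k$, about $\max\{m/\log m,\sqrt{km}\}$ of them have slack $O(\sqrt k)$. Imposing this costs a factor $e^{-O(m)}$ with a small constant, which we can afford because there are exponentially many candidates.

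Deleting an example of $A$ violates about $m/\log m$ inequalities. A repair that changes $k$ coordinates perturbs every inequality by about $\sqrt k$, and so violates a constant fraction of those with slack $O(\sqrt k)$. A union bound shows that all repairs with $k\le cm$ fail.

Conversely, counting shows that no valid pattern has more than $O(m/\log m)$ inequalities that one deletion can violate. The factor $\log\log m$ appears when these are the examples most negatively correlated with the deleted one. The proofs are in Appendices A and B.

## 4 A Mislabeled Example in a Gaussian Mixture

Theorem 3.1, like the guarantee of MYV, concerns the worst KKT point. We now give a dataset on which random initialization finds a bad one.

Let $S_0$ consist of $m$ samples from the mixture studied by MYV. Thus $y_i$ is a uniform sign and $x_i\sim\mathcal N(y_i\boldsymbol\mu,\frac1dI_d)$, where $\|\boldsymbol\mu\|=d^{-\alpha}$ and $\alpha\in(0,\frac14)$. Form $S$ by adding $x_0=-\boldsymbol\mu/\|\boldsymbol\mu\|$ with the wrong label $y_0=1$. For large $d$, this dataset satisfies MYV's near-orthogonality assumption. Take $n/2$ output weights of each sign.

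**Theorem 4.1.** *For every $\eta>0$ there is $n_0$ such that the following holds. If $n_0\le n\le m\le n^2$ and $d\ge d_0(m,n,\alpha,\eta)$, then with probability at least $1-\eta$:*

1. *Gradient flow on $S$, started from independent $w_j\sim\mathcal N(0,\varsigma^2I_d)$ with any given $\varsigma\in(0,1]$, converges in direction to a KKT point $\theta$ such that $\operatorname{cossim}(\hat\theta,\tilde\theta)\le0.98$ for all $\hat\theta\in\mathcal L_0(\theta)$ and all KKT points $\tilde\theta$ for $S_0$.*
2. *There is an attracting local optimum $\theta$ for $S$ for which the same holds with $3/\sqrt n$ in place of $0.98$.*

Without $x_0$, examples of the same class reinforce each other, and every nonzero neuron is active on its whole class. A positive neuron that is active on $x_0$, however, is pushed away from the other positive examples. It keeps the random half on which it started. Ascent removes $x_0$ from the weights but leaves this random partition in place. Appendix C contains the proof, and shows that the order $1/\sqrt n$ is optimal.

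## 5 Discussion and Future Work

For ReLU networks, closeness to an approximate KKT point does not imply closeness to any limit of retraining, even when the stationarity error tends to zero. On Gaussian data the guarantee of MYV is within a logarithmic factor of the best possible $\epsilon$. Beyond that point there is no gradual tradeoff between $\epsilon$ and $\tau$.

Several questions remain. We do not show that random initialization reaches a frozen optimum on purely Gaussian data, or that most optima are frozen. The constants in Theorem 3.1 depend on the width, and its condition $d\gg m^3$ is stronger than near-orthogonality requires. It would also be useful to know how long fine-tuning on the retained data takes to cross the gap.

## A Lemmas on Activation Patterns

Let $\rho\ge\|E\|_{\rm op}$. In this appendix constants depend only on $n$, and $\rho\sqrt m$ is at most a sufficiently small such constant. The same $\rho$ is valid for $S_{-l}$.

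Represent $\theta$ by the matrix $V$ with columns $w_j/\sqrt n$, and let $Z=XV$. Then $q_i=\sum_jy_is_j\sigma(Z_{ij})$. Every pattern satisfies $m/n\le\|a\|^2\le m$.

**Lemma A.1.** *An $(\epsilon,\delta)$-approximate KKT point with pattern $a$ satisfies*

$$\|V-X^\top a\|\le C\big((\rho+\delta)\sqrt m+\epsilon\big),\qquad \operatorname{def}(a)\le C\big(\rho(\rho+\delta)\sqrt m+\epsilon\big).$$

*If $\epsilon=\delta=0$, then $V=X^\top M$ with $\|M-a\|\le C\rho\sqrt m$, and $\mathcal A_{\rm GA}$ sets row $l$ of $M$ to zero.*

**Proof.** Put $\nu_i=\lambda_i/n$ and $M_{ij}=s_jy_i\nu_i\sigma'_{ij}$. Stationarity gives $V=X^\top M+\Xi$ with $\|\Xi\|\le\epsilon$. Thus $Z=M+F$, where $F=EM+X\Xi$. Let $f_i=\sum_j|F_{ij}|$.

- For an opposite pair, $M_{ij}\le0$, so $\sigma(Z_{ij})\le|F_{ij}|$. If $M_{ij}\neq0$ then $Z_{ij}\ge0$. Hence $|M_{ij}|\le|F_{ij}|$.
- For an off pair, $Z_{ij}\le0\le M_{ij}$, so $0\le M_{ij}\le-F_{ij}$.
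- For an on pair, $M_{ij}=\nu_i$.

It follows that $\big|q_i-|J_i|\nu_i\big|\le f_i$. If $q_i-1>f_i$, then $\lambda_i\ge|J_i|\nu_i>1$, and slackness gives $q_i-1\le\delta$. So in all cases $0\le q_i-1\le f_i+\delta$.

Consequently $|M_{ij}-a_{ij}|\le2f_i+\delta$ for every pair, and

$$\|M-a\|\le2n\|F\|+\delta\sqrt{nm},\qquad \|F\|\le\rho\sqrt m+\rho\|M-a\|+2\epsilon.$$

Since $\rho\le1/(4n)$, we get $\|M-a\|\le C((\rho+\delta)\sqrt m+\epsilon)$, and the bound on $V$ follows. Finally, $F_{ij}\le0$ on off pairs, so

$$\operatorname{def}(a)\le\|Ea-F\|\le\rho\|M-a\|+2\epsilon.\qquad∎$$

**Lemma A.2.** *Every pattern $a$ is the pattern of an $(\epsilon,0)$-approximate KKT point with $\epsilon\le C(\operatorname{def}(a)+\rho^2\sqrt m)$. If $(Ea)_{ij}<-C\rho^2\sqrt m$ on all off pairs, then $a$ is the pattern of an attracting local optimum.*

**Proof.** Consider the convex problem

$$\min_V\tfrac12\|V\|^2\quad\text{s.t.}\quad q_i^a:=\sum_{j\in J_i}Z_{ij}-\sum_{j:\,s_j\ne y_i}\sigma(Z_{ij})\ge1\ \text{ for all } i. \tag{2}$$

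It is strictly feasible, because $X$ has full row rank and we may take $Z=2a$. Its unique solution is therefore $V=X^\top M$, with multipliers $\nu_i\ge0$ satisfying $\nu_i(q_i^a-1)=0$. The entry $M_{ij}$ equals $\nu_i$, $0$ or $-\nu_i\sigma'_{ij}$ for on, off and opposite pairs respectively.

The estimates of Lemma A.1, with $q_i^a$ in place of $q_i$, give $\|M-a\|\le C\rho\sqrt m$. Hence $\|Z-a\|<1/n$, and $Z_{ij}>0$ for on pairs. For off pairs $Z_{ij}=(EM)_{ij}$, and $\|EM-Ea\|\le C\rho^2\sqrt m$.

Let $Z^+$ equal $\sigma(Z_{ij})$ on off pairs and zero elsewhere. The weights $V-X^\top(XX^\top)^{-1}Z^+$ have preactivations $Z-Z^+$, pattern $a$ and margins $q_i^a$. Use the multipliers $\lambda_i=n\nu_i$, and take $\sigma'_{ij}=0$ on off pairs. The stationarity error is then at most $2\sqrt n\|Z^+\|$, which proves the first claim.

Under the second hypothesis, $V$ lies in the open cone where $Z_{ij}>0$ for on pairs and $Z_{ij}<0$ for off pairs. On this cone, problems (1) and (2) agree. So the corresponding $\theta$ is a strict local minimizer and the only KKT point in the cone. Its direction uniquely maximizes $\bar\gamma=\min_iq_i/\|\theta\|$ there.

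Take a closed spherical cap around this direction inside the cone. On its boundary, $\bar\gamma\le\gamma_1$ for some $0<\gamma_1<\bar\gamma(\theta)$. Consider the initializations with direction in the interior of the cap and with $\tilde\gamma>\gamma_1$. They form an open set that contains all large multiples of $\theta$. Since $\tilde\gamma\le\bar\gamma$, Theorem 2.1 shows that their trajectories never reach the boundary of the cap. They converge in direction to a KKT point in the cone, which must be $\theta$. ∎

**Lemma A.3.** *Let $\theta$ be a KKT point for $S$ with pattern $a$. Let $\tilde\theta$ be an $(\epsilon,\delta)$-approximate KKT point for $S_{-l}$ with pattern $\tilde a$. For all $\hat\theta\in\mathcal L_l(\theta)$,*

$$\operatorname{cossim}(\hat\theta,\tilde\theta)\le\operatorname{cossim}(a^{-l},\tilde a)+C\big((\rho+\delta)\sqrt m+\epsilon\big).$$

**Proof.** We have $\hat V=X^\top\hat M$, where $\hat M$ agrees with $M$ outside row $l$. Let $b$ be $a$ with row $l$ replaced by that of $\hat M$. By Lemma A.1, $\hat V$ and $\tilde V$ are within the stated error of $X^\top b$ and $X^\top\tilde a$.

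Both $b$ and $\tilde a$ have norm at least $1/\sqrt n$, and applying $X^\top$ changes cosines by $O(\rho)$. Finally, $\langle b,\tilde a\rangle=\langle a^{-l},\tilde a\rangle\ge0$ and $\|b\|\ge\|a^{-l}\|$. ∎

## B Proofs for Section 3

Let $G$ be a symmetric $m\times m$ matrix with independent entries, $\mathcal N(0,1)$ above the diagonal and $\mathcal N(0,2)$ on it. When $d/m^3\to\infty$, the total variation distance between $\sqrt d\,E$ and $G$ tends to zero (Jiang and Li, 2015; Bubeck et al., 2016). We couple them so that they are equal w.h.p.

Also w.h.p., $\|G\|_{\rm op}\le3\sqrt m$ and $\max|G_{ik}|\le\log m$. So we may take $\rho=3\sqrt{m/d}$, and then

$$\rho\sqrt m=o(1),\qquad \rho^2\sqrt m=o(d^{-1/2}). \tag{3}$$

Let $\mathcal Q=\{r/r':\ r\in\{0,\dots,n\},\ r'\in[n]\}$. It has at most $2n^2$ elements. Every nonzero element of $\mathcal Q\cup(\mathcal Q-1)$ has absolute value in $[1/n,n]$. Vectors indexed by a subset of $[m]$ are extended by zero.

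### B.1 Construction of frozen sets

**Lemma B.1.** *Fix $P\subset[m]$ with $|P|\ge m/3$, and fix $o\in P$. For some $c_0=c_0(n,\eta)>0$, w.h.p. there are at least $e^{c_0m}$ sets $A$ with $o\in A\subset P$, $|A|\ge m/4$ and $c_0m\le|P\setminus A|\le\eta m/2$, such that:*

*(a) $(G\mathbf 1_A)_i\le-1$ for all $i\in P\setminus A$.*

*(b) If $b\in\mathcal Q^P$ differs from $\mathbf 1_A$ in at most $c_0m$ coordinates and vanishes somewhere on $A$, then*

$$\sum_{i\in P\setminus A:\ b_i=0}\sigma\big((Gb)_i\big)^2\ \ge\ \frac{c_0m}{\log m}.$$

*If moreover $b_o=0$, the sum is at least $c_0m\log\log m/\log m$.*

**Proof.** Let $t=\lfloor\beta m\rfloor$ and $t_0=\lfloor t/\log m\rfloor$. The constant $\beta\le\min\{\eta/8,1/100\}$ is chosen in Step 2.

Condition on the entries $z_i=G_{io}$. W.h.p. all satisfy $|z_i|\le\log m$, and we can choose two disjoint subsets of $P\setminus\{o\}$:

- a set $T_0$ of $t_0$ indices with $z_i\le-\sqrt{\log\log m}$, since each index qualifies with probability $(\log m)^{-1/2-o(1)}$;
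- a set $T_1=\{i_1,\dots,i_t\}$ of indices with $|z_i|\le1$.

Put $T=T_0\cup T_1$ and $R=P\setminus(T\cup\{o\})$, so that $|R|\ge0.3m$. Our sets will have the form $A=\{o\}\cup(R\setminus B)$ with $B\subset R$. Write $h_i(A)=(G\mathbf 1_A)_i$.

**Step 1: Many separated sets satisfy (a) on $B$.** For $i\in R$, let $\omega_i=1+z_i+\sum_{k\in R\setminus\{i\}}G_{ik}$. These row sums of $G$ have variance $|R|-1$ and pairwise covariance $1$. They are thus distributed as $\sqrt{|R|-2}\,\xi_i+\xi_0$, with independent standard normal $\xi$'s.

Hence w.h.p. there is $U\subset R$ of size $100k_0$ on which $\omega_i\in[-4.5\sqrt m,-3.5\sqrt m]$. Here $k_0=\lceil\gamma m\rceil$, and the constant $0<\gamma\le\min\{\eta/5,10^{-3}\}$ does not depend on $\beta$. Define

$$\Phi(B)=\sum_{i\in B}\omega_i-\sum_{i,k\in B,\ i<k}G_{ik}.$$

W.h.p. the off-diagonal part of $G_{R\times R}$ has operator norm at most $3\sqrt m$. Then $-6\sqrt m|B|\le\Phi(B)\le-2\sqrt m|B|$ for all $B\subset U$.

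Given $B_0\subset U$ of size $k_0$, let $B$ minimize $\Phi$ over the subsets of $B_0$. Since $\Phi(B)\le\Phi(B_0)$, we have $|B|\ge k_0/3$. For $i\in B$, minimality gives

$$0\ge\Phi(B)-\Phi(B\setminus\{i\})=1+h_i(A).$$

A random $k_0$-subset of $U$ meets a given one in at least $k_0/6$ elements with probability at most $2^{k_0}100^{-k_0/6}\le e^{-k_0/14}$. Greedy selection therefore gives at least $e^{k_0/14}$ sets $B_0$ with pairwise intersections smaller than $k_0/6$. The resulting family $\Sigma$ of sets $A$ satisfies

$$|\Sigma|\ge e^{\gamma m/14},\qquad |A\cap R|\ge m/4,\qquad |A\setminus A'|\ge\gamma m/6\ \text{ for } A\ne A'. \tag{4}$$

Condition on $G_{R\times R}$. The vectors $g_i=(G_{ik})_{k\in R}$, $i\in T$, are still independent standard Gaussians, and $h_i(A)=z_i+\langle g_i,\mathbf 1_{A\cap R}\rangle$.

**Step 2: Imposing (a) on $T$, with small slack where possible.** Set $\kappa_i=1$ on $T_0\cup\{i_1,\dots,i_{t_0}\}$, and $\kappa_{i_r}=r\sqrt m/t$ for $r>t_0$. Thus $1\le\kappa_i\le\sqrt m$. Let $I_i=[-2\kappa_i,-\kappa_i]$.

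We first fix a constant. Let $(h,Y)$ be jointly Gaussian with $|\mathbb Eh|\le\log m$, $\operatorname{Var}h\in[m/4,m]$, $\mathbb EY=0$, and correlation at most $1/2$ in absolute value. The density of the standardized pair is uniformly bounded below on compact sets. So for some $c_1=c_1(n)\in(0,1)$,

$$\Pr\Big[h\in I_i,\ Y\ge n(n+3)\sqrt{\operatorname{Var}Y}\Big]\ge2c_1\kappa_i/\sqrt m. \tag{5}$$

This also holds when $Y=0$.

Now reveal the $g_i$ one at a time. Let $\pi_i$ be the fraction of the current family $\Sigma$ with $h_i(A)\in I_i$.

- If $\pi_i\ge c_1\kappa_i/\sqrt m$, keep only those sets, and call $i$ *pinned*.
- Otherwise, keep the sets with $h_i(A)\le-1$.

Abort if $|\Sigma|$ falls below $e^{\gamma m/28}$. Every set that survives all steps satisfies (a). We show that w.h.p. there is no abort. All estimates for a step are conditional on the past.

Take $L\ge2$ distinct sets of $\Sigma$, and consider the maximum of $-\langle g_i,\mathbf 1_{A\cap R}\rangle$ over them. By (4) and Sudakov's inequality, its mean is at least $c\sqrt{\gamma m\log L}$. It is $\sqrt m$-Lipschitz in $g_i$. By Gaussian concentration, it is below $1+\log m$ with probability at most $L^{-c_2}$, where $c_2=c_2(\gamma)>0$. So all $L$ sets have $h_i(A)>-1$ with probability at most $L^{-c_2}$.

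Let $\pi_i'$ be the fraction of $\Sigma$ with $h_i(A)\le-1$. If $\pi_i'<1/(2L)$, a uniformly random $L$-subset of $\Sigma$ misses all these sets with probability at least $1/2$. Therefore

$$\Pr[\pi_i'<1/(2L)]\le2L^{-c_2}\qquad(2\le L\le|\Sigma|).$$

Let $D_i=\min\{\log(1/\pi_i'),\sqrt m\}$, with $D_i=0$ after an abort. The last bound gives $\mathbb E[e^{c_2D_i/2}\mid\text{past}]\le C$. By Markov's inequality, $\sum_iD_i\le Ct$ w.h.p. By a union bound, w.h.p. no $D_i$ is truncated.

The pinned steps reduce $\log|\Sigma|$ by at most

$$\sum_{i\in T}\log\frac{\sqrt m}{c_1\kappa_i}\le2t\log\frac1{c_1}+t_0\log m+\sum_{r\le t}\log\frac tr\le Ct.$$

None of these constants depends on $\beta$. Choose $\beta$ so that the total reduction is less than $\gamma m/28$. Then w.h.p. there is no abort.

**Step 3: Every sparse perturbation raises many pinned rows.** Fix $v\in\mathbb R^P$ with $v_o=0$ and entries in $\mathcal Q\cup(\mathcal Q-1)$. Let its support $K$ have size $k\le m/16$. Say that $v$ *triggers* $i\in T\setminus K$ if $i$ is pinned and $(Gv)_i\ge(n+3)\sqrt k$.

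For this fixed $v$ and each $i\in T\setminus K$, reveal $(G_{ik'})_{k'\in K\cap T}$ together with $g_i$. These entries are independent of the past, and revealing them does not alter the process.

The variable $(Gv)_i$ has standard deviation $\|v\|\ge\sqrt k/n$. Its correlation with any $h_i(A)$ is at most $\sqrt{4k/m}\le1/2$ in absolute value. Let $\mathcal E$ be the event $(Gv)_i\ge(n+3)\sqrt k$. Averaging (5) over $\Sigma$ gives $\mathbb E[\pi_i\mathbb 1_{\mathcal E}]\ge2c_1\kappa_i/\sqrt m$.

For $A\ne A'$, (4) shows that the covariance matrix of $(h_i(A),h_i(A'))$ has determinant at least $|A'\cap R|\,|A\setminus A'|\ge\gamma m^2/24$. The joint density is thus at most $C/m$, and

$$\mathbb E\pi_i^2\le C\kappa_i^2/m+1/|\Sigma|\le C'\kappa_i^2/m.$$

By Cauchy–Schwarz,

$$\frac{2c_1\kappa_i}{\sqrt m}\le\mathbb E[\pi_i\mathbb 1_{\mathcal E}]\le\frac{c_1\kappa_i}{\sqrt m}+\sqrt{\mathbb E\pi_i^2\cdot\Pr[v\text{ triggers }i]}.$$

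So $v$ triggers $i$ with conditional probability at least a constant $p_1>0$. Count every index after an abort as triggered. For any $W\subset T$ with $|W|\ge2k$, comparison with a binomial variable gives

$$\Pr\big[v\text{ triggers fewer than }p_1|W|/4\text{ indices of }W\big]\le e^{-p_1|W|/16}. \tag{6}$$

For $k\ge1$, let $W_k=\{i\in T_1:\kappa_i\le\sqrt k\}$. Then $|W_k|\ge\max\{t_0,\beta\sqrt{km}/2\}$. There are at most $(4en^2m/k)^k$ vectors $v$ with support size $k$. For a small constant $c_3$ and all $k\le c_3m$, this number is at most $e^{p_1|W_k|/32}$, and $|W_k|\ge2k$.

Sum (6) over $v$ and $k$. The total is at most $me^{-p_1t_0/32}=o(1)$. So w.h.p. every $v$ with $1\le k\le c_3m$ triggers at least $p_1t_0/4$ indices of $W_k$.

There are only $e^{O(\sqrt m\log m)}$ vectors with $0\le k\le\sqrt m$. By (6), w.h.p. each of them also triggers at least $p_1t_0/4$ indices of $T_0$.

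**Step 4: Proof of (b).** Let $A$ be a surviving set, and take $c_0\le c_3$. Let $v$ be $b-\mathbf 1_A$ with coordinate $o$ set to zero. A triggered index $i$ lies in $P\setminus A$ and has $b_i=0$. Moreover,

$$(Gb)_i=h_i(A)+(b_o-1)z_i+(Gv)_i.$$

If $k\ge1$, each triggered $i\in W_k$ has $(Gb)_i\ge-2\sqrt k-n+(n+3)\sqrt k\ge\sqrt k$. The sum in (b) is then at least $p_1kt_0/4$. This settles the case $b_o\ne0$, where necessarily $k\ge1$, and the case $k>\sqrt m$.

In the remaining case, $b_o=0$ and $k\le\sqrt m$. Each triggered $i\in T_0$ then has $(Gb)_i\ge\sqrt{\log\log m}-2$, which gives the stronger bound.

Finally, $t\le|P\setminus A|\le2t+k_0\le\eta m/2$. The lemma follows for small enough $c_0$. ∎

### B.2 Proof of Theorem 3.1, item 1

Apply Lemma B.1 to both classes, and take any resulting sets $A_\pm$. Let $n_\pm$ be the number of neurons of each sign, and pick one neuron $j_\pm$ of each sign. Let $J_i$ contain all neurons of sign $y_i$, except that $j_\pm$ is removed when $i\in P_\pm\setminus A_\pm$.

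Column $j_\pm$ of this pattern $a$ is $\mathbf 1_{A_\pm}/n_\pm$. By (a), $(Ea)_{ij}\le-1/(n\sqrt d)$ on all off pairs. By (3) and Lemma A.2, $a$ is the pattern of an attracting local optimum $\theta$. Different choices of $A_\pm$ give different optima.

There are at least $(1-\eta)m$ indices $l\in A_+\cup A_-$. By symmetry, take $l\in A=A_+$. Let $\tilde\theta$ be an $(\epsilon,\delta_0)$-approximate KKT point for $S_{-l}$, with pattern $\tilde a$. By Lemma A.1 and (3),

$$\sqrt d\,\operatorname{def}(\tilde a)\le C(\epsilon\sqrt d+\delta_0m)+o(1).$$

For a positive neuron $j$ and $r\in[n]$, the vector $b=r\tilde a_{\cdot j}$ lies in $\mathcal Q^{P_+}$ and has $b_l=0$. Each term of the sum in (b) comes from an off pair of $\tilde a$. So that sum is at most $n^2d\operatorname{def}(\tilde a)^2$.

Let $\epsilon=c\,\epsilon_{\rm most}$, or let $l=o$ and $\epsilon=c\,\epsilon_{\rm all}$. For small enough $c$, the sum is below the corresponding bound in (b). Hence, for all such $j$ and $r$,

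$$r\tilde a_{\cdot j}\ \text{ differs from }\mathbf 1_A\text{ in more than }c_0m\text{ coordinates.} \tag{7}$$

Take $j=j_+$ and $r=n_+$. Then $\tilde J_i\ne J_i$ for at least $c_0m-1$ retained examples. For each of them, the rows $a_i$ and $\tilde a_i$ have squared cosine

$$\frac{|J_i\cap\tilde J_i|^2}{|J_i||\tilde J_i|}\le1-\frac1n.$$

Since $\|\tilde a_i\|^2\ge1/n$, we get $\|\psi a_i-\tilde a_i\|^2\ge1/n^2$ for every real $\psi$. Summing over rows and using $\|\tilde a\|^2\le m$,

$$1-\operatorname{cossim}(a^{-l},\tilde a)^2\ge\frac{c_0m-1}{n^2m}.$$

The error term in Lemma A.3 is $o(1)$, which completes the proof. ∎

### B.3 Proof of Theorem 3.1, item 2

Let $\theta$ be any KKT point, with pattern $a$. By Lemma A.1 and (3), $\sqrt d\operatorname{def}(a)\le1$. In particular, $(Ga)_{ij}\le1$ on off pairs. Let $\Omega$ be the set of off pairs with $a_{\cdot j}\ne0$ and $(Ga)_{ij}\ge-\log m$.

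We claim that w.h.p. $|\Omega|\le Cm/\log m$ for all $\theta$ simultaneously. Fix a class $P$ and a nonzero $b\in\mathcal Q^P$ with support size $k$. The variables $(Gb)_i$, for $i\in P$ with $b_i=0$, are independent $\mathcal N(0,\|b\|^2)$, and $\|b\|\ge\sqrt k/n$.

- If $k\le\sqrt m$, they are all at most $1$ with probability at most $e^{-cm}$. There are $e^{o(m)}$ such vectors, so w.h.p. none of them is a column of $a$.
- If $k>\sqrt m$, each lies in $[-\log m,1]$ with probability at most $m^{-1/5}$. So at least $s$ of them do with probability at most $2^mm^{-s/5}$. For $s=Cm/\log m$, this permits a union bound over all $(2n^2)^m$ vectors.

This proves the claim. Now $(Ga^{-l})_{ij}=(Ga)_{ij}-G_{il}a_{lj}$, which is nonpositive on off pairs outside $\Omega$. Therefore

$$\sqrt d\,\operatorname{def}(a^{-l})\le1+\sqrt{\Gamma_l},\qquad \Gamma_l=\sum_{(i,j)\in\Omega,\ i\ne l}G_{il}^2.$$

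Rows of $G$ have squared norm at most $9m$, so $\sum_l\Gamma_l\le9m|\Omega|$. Hence $\Gamma_l\le9|\Omega|/\eta$ for at least $(1-\eta)m$ indices.

To treat every $l$, let $s=\lceil Cm/\log m\rceil$ and use $\Pr[\chi^2_s\ge x]\le2^{s/2}e^{-x/4}$. Take a union bound over the $m$ columns and over all sets of $s$ off-diagonal entries in a column. W.h.p. every such set has sum of squares $O(s\log(em/s))$. Each $i$ occurs in at most $n$ pairs of $\Omega$, so $\Gamma_l=O(m\log\log m/\log m)$ for all $l$.

Apply Lemma A.2 to $S_{-l}$ and $a^{-l}$. It gives an $(\epsilon,0)$-approximate KKT point, with $\epsilon\le C\epsilon_{\rm most}$ for most $l$ and $\epsilon\le C\epsilon_{\rm all}$ for all $l$. By Lemma A.1, the matrices $V$ of this point and of $\mathcal A_{\rm GA}(\theta,S,l)$ both lie within $O(m/\sqrt d)$ of $X^\top a^{-l}$. That matrix has norm of order $\sqrt m$. So the angle between the two points is $O(\sqrt{m/d})$, and their cosine is $1-O(m/d)$. ∎

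### B.4 Proof of Corollary 3.2

Keep the notation of B.2. We first show that every nonzero column of $\tilde a$ has cosine in $[0,1-c_4]$ with $\mathbf 1_A$, for a constant $c_4>0$.

Columns of negative neurons are orthogonal to $\mathbf 1_A$. For a positive neuron, suppose that $\|\psi\tilde a_{\cdot j}-\mathbf 1_A\|\le\zeta\sqrt m$ with $\zeta<1/2$. Since $|A|\ge m/4$, some $i\in A$ has $|\psi\tilde a_{ij}-1|\le2\zeta$. So $\tilde a_{ij}=1/r$ for some $r\in[n]$, and $|\psi-r|\le2n\zeta$. By (7),

$$\sqrt{c_0m}/n\le\|r\tilde a_{\cdot j}-\mathbf 1_A\|\le(1+2n)\zeta\sqrt m.$$

This bounds $\zeta$ below, as required. The same cosine bound holds for the columns $j\neq j_+$ of $a$, since the positive ones have entries at least $1/n$ on $P_+\setminus A$.

By homogeneity, take $x\sim\mathcal N(0,I_d)$. Put $f=N(\hat\theta,\cdot)/\sqrt m$ and $\tilde f=N(\tilde\theta,\cdot)/\sqrt m$. Replacing their weight matrices by $X^\top a$ and $X^\top\tilde a$ changes them by $o(1)$ in $L^2$.

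After this replacement, $\|f\|_{L^2}\le C$ and $\mathbb E[x\tilde f(x)]=\sum_{i\ne l}y_ix_i/(2\sqrt m)$. Hence $\|\tilde f\|_{L^2}\ge1/2-o(1)$, and the minimizing $\psi$ is bounded by a constant.

Let $e$ be the unit vector along $X^\top\mathbf 1_A$. Let $H_k$ be the normalized Hermite polynomial of even degree $k$. The corresponding Hermite coefficient $\hat\sigma_k$ of the ReLU is nonzero, and

$$\mathbb E[\sigma(v^\top x)H_k(e^\top x)]=\hat\sigma_k\|v\|\operatorname{cossim}(v,e)^k.$$

Only neuron $j_+$ of $f$ is aligned with $e$. Therefore

$$\|f-\psi\tilde f\|_{L^2}\ge\big|\mathbb E[(f-\psi\tilde f)H_k(e^\top x)]\big|\ge|\hat\sigma_k|\Big(\frac1{2n}-C(1-c_4)^k\Big)-o(1).$$

Taking $k$ to be a large even constant proves the claim. ∎

## C Proofs for Section 4

Fix $m$ and $n$, and let $\mu=d^{-\alpha}$. The sets $P_\pm$ refer to $S_0$, and $p=|P_+|$. The noise contributes $O(d^{-1/2})=o(\mu^2)$ in probability to each entry of $E$. So, with probability tending to $1$ as $d\to\infty$,

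$$|E_{ik}|\le2\mu\ \text{ for all } i,k,\qquad 0<y_iy_kE_{ik}\le2\mu^2\ \text{ for distinct } i,k\ge1,\qquad E_{0i}\le-\mu/2\ \text{ for } i\in P_+.$$

We may take $\rho=2(m+1)\mu$, which tends to zero.

At a KKT point for $S_0$,

$$Z_{ij}=s_jy_i\sum_k\nu_k\sigma'_{kj}\,y_iy_k\langle x_i,x_k\rangle,$$

and every factor $y_iy_k\langle x_i,x_k\rangle$ is positive. So each nonzero neuron is active on its entire class, as is known for such data (Phuong and Lampert, 2021; Lyu et al., 2021). The pattern therefore has equal rows within each class.

Let $a$ be the pattern of a KKT point $\theta$ for $S$. Let $\bar a$ be $a^{-0}$ with each retained row replaced by its class average. This is the orthogonal projection onto matrices with equal rows within each class. By Lemma A.3,

$$\operatorname{cossim}(\hat\theta,\tilde\theta)\le\|\bar a\|/\|a^{-0}\|+o(1). \tag{8}$$

### C.1 Proof of Theorem 4.1, item 1

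Let $J_i^0=\{j:s_j=y_i,\ Z_{ij}(0)>0\}$. As $d\to\infty$, the signs of the $Z_{ij}(0)$ converge in law to independent fair signs. Write $\approx$ for equality up to a factor $1\pm10^{-3}$. By Hoeffding's inequality and $n\le m\le n^2$, the following hold with probability at least $1-\eta/2$ when $n_0$ and $d$ are large:

- $p\approx m/2$, and $|J_i^0|\approx n/4$ for all $i$;
- $|J_0^0\setminus J_i^0|\approx n/8$ for all $i\in P_+$;
- each positive neuron belongs to $J_i^0$ for $\approx p/2$ indices $i\in P_+$;
- $\sum_j|Z_{ij}(0)|\le C_0$ for all $i$, where $C_0$ depends only on $m,n,\eta$.

Let $\nu_i(t)=-\ell'(q_i(t))/(n(m+1))$, $\Lambda_i(t)=\int_0^t\nu_i$ and $\Lambda=\max_i\Lambda_i$. Along the flow,

$$Z=Z(0)+M+EM,\qquad M_{ij}=s_jy_i\int_0^t\nu_i\sigma'_{ij},\qquad |(EM)_{ij}|\le\rho\Lambda.$$

We claim that at all times:

(i) $Z_{ij}>0$ for all $i$ and all $j\in J_i^0$;

(ii) $Z_{ij}<0$ for all $i\in P_+$ and all $j\in J_0^0\setminus J_i^0$.

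Both hold initially, almost surely. Up to the first time that one fails, $M_{ij}=\Lambda_i$ for the pairs in (i), and $M_{ij}=0$ for the pairs in (ii). Since $M_{ij}\le0$ on opposite pairs,

$$\Lambda_i-C_0-n\rho\Lambda\le q_i\le n\Lambda_i+C_0+n\rho\Lambda. \tag{9}$$

Take $d$ large enough that $n\rho\le1/4$. If $\Lambda_i\le\Lambda/(2n)$ and $\Lambda_k=\Lambda$, then $q_i\le q_k+2C_0$. For both losses, $\log(-\ell')$ is decreasing and $1$-Lipschitz, so $\nu_i\ge e^{-2C_0}\nu_k$.

Put $\kappa=e^{-2C_0}/(2n)$. The function $\Lambda_i-\kappa\Lambda$ starts at zero, and its derivative is nonnegative at almost every time when it is negative. Thus $\Lambda_i\ge\kappa\Lambda$ for all $i$.

For the pairs in (i) and (ii), respectively, we obtain

$$Z_{ij}\ge Z_{ij}(0)+(\kappa-\rho)\Lambda,\qquad Z_{ij}\le Z_{ij}(0)-(\kappa\mu/2-2m\mu^2)\Lambda.$$

Both bracketed coefficients are positive for large $d$. So there is no first failure time, and the claim holds.

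If $\Lambda$ were bounded, (9) would bound each $\nu_i$ away from zero, a contradiction. So $\Lambda\to\infty$. For large $d$ we have $n\rho<\kappa$, and (9) gives $q_i\to\infty$. By Theorem 2.1, the flow converges in direction to a KKT point $\theta$.

Since $\|V(t)\|=O(1+\Lambda)$, the pairs in (i) remain strictly positive in the limit. The pairs in (ii) remain nonpositive. Up to the factors hidden in $\approx$, the limit pattern therefore has $|J_i|\ge n/4$ for all $i$, and $|J_i|\le3n/8$ on $P_+$.

In each of the $n/4$ columns $j\in J_0^0$, half of the entries on $P_+$ are zero and the others are at least $8/(3n)$. So, up to the same factors,

$$\|a^{-0}\|^2\le\frac{4m}n,\qquad \|a^{-0}-\bar a\|^2\ge\frac n4\cdot\frac m2\cdot\Big(\frac4{3n}\Big)^2=\frac{2m}{9n}.$$

The ratio of these bounds is $1/18$. Allowing for the hidden factors, $\|\bar a\|^2/\|a^{-0}\|^2\le19/20$. Since $\sqrt{19/20}<0.98$, the result follows from (8). ∎

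### C.2 Proof of Theorem 4.1, item 2

Let $J_0$ contain all positive neurons, and let $J_i$ contain all negative neurons for $i\in P_-$. Assign each $i\in P_+$ to a single positive neuron, as evenly as possible.

On off pairs, $(Ea)_{ij}\le-\mu/n+2m\mu^2$, whereas $\rho^2\sqrt{m+1}=O(\mu^2)$. For large $d$, Lemma A.2 gives an attracting local optimum with this pattern. We have $\|a^{-0}\|^2\ge p\ge0.4m$, and

$$\|\bar a\|^2\le p\Big(\frac2n+\frac1p\Big)+\frac{2(m-p)}n\le\frac{3m}n.$$

By (8), the similarity is at most $\sqrt{7.5/n}+o(1)\le3/\sqrt n$. ∎

**Remark C.1.** The order $1/\sqrt n$ is optimal on nearly orthogonal data. The pattern $\tilde a$ for $S_{-l}$ with no off pairs always yields a KKT point, by Lemma A.2. If $m'$ examples are retained, every pattern $a$ satisfies $\langle a^{-l},\tilde a\rangle=\|\tilde a\|^2=2m'/n$ and $\|a^{-l}\|^2\le m'$. By Lemma A.1, one ascent step from any KKT point has similarity at least $\sqrt{2/n}-o(1)$ with this retrained network as $\rho\sqrt m\to0$.
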